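# Supervised Learning with Evolving Tasks and Effective Sample Sizes That Do Not Saturate

Claude

*Autonomous unpublished manuscript*

## Abstract

Many classification problems come as a sequence of tasks that change gradually. For tasks that follow a random walk, Álvarez, Mazuelas, and Lozano (2025) bound the error of minimax risk classifiers in terms of an effective sample size (ESS). With $n$ samples per task and changes of variance $d$, their ESS never exceeds order $n+\sqrt{n/d}$, however large the number of tasks $k$ is. This paper shows that the saturation can be avoided. For the average error over the sequence, we give a computable high-probability guarantee with ESS $\min\{nk,(n^2k/d)^{1/3}\}$, up to a logarithmic factor. The method does not know $d$, the changes only need to form a martingale, and a lower bound determines the minimax rate for this class up to a logarithmic factor. For i.i.d. changes, a known $d$ gives the corresponding guarantee in expectation for each individual task. If their covariance is also nonsingular, the ESS of the $j$-th task is proportional to the number $nj$ of all samples observed so far, up to logarithms and a conditioning factor.

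## 1 Introduction

Sequences of classification tasks appear in multi-task learning, continual learning, multi-source domain adaptation, and classification under concept drift. In some of these scenarios performance is measured over the whole sequence, and in others it is measured on one target task. In all of them, a task with few samples can benefit from the samples of its neighbors.

The effective sample size (ESS) measures this benefit. It is the number of samples with which single-task learning would attain the same bound. The usual analysis balances the sampling error of a window of tasks against the distance that the distribution travels within the window. Since both quantities are local, the resulting ESS stops growing once the sequence is longer than the best window.

**Related work:** The closest work is Álvarez et al. (2025), which extends Álvarez et al. (2022, 2023). It tracks feature expectations by Kalman filtering and smoothing, and uses them in the minimax risk classifiers (MRCs) of Mazuelas et al. (2023). Its Theorems 3–6 require independent zero-mean changes and known bounds on their size. For features bounded by one, they give an ESS of order $\min\{nk,\,n+\sqrt{n/d}\}$.

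Adaptive windows remove the need to know the drift (Mazzetto and Upfal, 2023; Huang and Wang, 2025). However, bounds that are linear in the discrepancy within a window lead to the same balance for a random walk. Bounds based on a variation budget (Besbes et al., 2015) give an ESS of order $(n^2/d)^{1/3}$ for steps of size $\sqrt d$, which is also independent of $k$. Smaller drift terms are available under conditions of strong convexity type (Towfic et al., 2013; Brock and Nagler, 2026), but the MRC objective can be piecewise linear. Slivkins and Upfal (2008) exploit the fact that bandit arms following independent Brownian motions are rarely close to a tie. Theorem 4 below develops that intuition for general convex objectives and dependent components.

**Our contribution:** We use the fact that the smallest minimax risk is a supermartingale when the changes have zero conditional mean. The cost of using an outdated classifier then telescopes along the sequence. The results are as follows.

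- We obtain a computable guarantee for the average error with an ESS that keeps growing with $k$. It requires neither independent changes nor knowledge of their size (Theorems 1 and 2).
- For i.i.d. changes, we obtain the corresponding ESS for each target task (Theorem 3).
- For nonsingular i.i.d. changes, we show that the classifier of Álvarez et al. (2025), with a suitable regularization constant, attains an ESS proportional to $nj$ (Theorem 4).
- We prove a matching lower bound for martingale changes. We also show that the earlier ESS is optimal for one prescribed task under arbitrary independent changes (Theorem 5).

Table 1 compares the guarantees.

| Result | Changes | Guarantee | ESS |
|---|---|---|---|
| Álvarez et al. (2025) | independent, $d$ known | each task, high probability | $\sqrt{n/d}$ |
| Theorems 1 and 2 | martingale, $d$ unknown | average, high probability | $(n^2k/d)^{1/3}$ |
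| Theorem 3 | i.i.d., $d$ known | $k$-th task, expectation | $(n^2k/d)^{1/3}$ |
| Theorem 4 | i.i.d., $d$ known, conditioning $\chi$ | $k$-th task, expectation | $nk/\chi^2$ |

*Table 1: ESSs up to constants and logarithms, for features bounded by one and $k^{-2}\le nd\le1$.*

Section 2 gives the setting and the earlier bound. Section 3 describes the cost of outdated classifiers and the learning method, Section 4 states the guarantees, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

This section states the assumptions on the tasks and recalls the properties of MRCs that we need.

**Notation.** The $i$-th component of a vector $v$ is $v^{(i)}$, and $(\cdot)_+$ is the positive part. Logarithms are natural. A random variable $Z$ has variance proxy $s$ if $\mathbb Ee^{tZ}\le e^{t^2s/2}$ for all real $t$. Expectations are taken over both tasks and samples.

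### 2.1 Problem formulation

The tasks are random distributions $p_1,\dots,p_k$ on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite, and $\mathcal F_j=\sigma(p_1,\dots,p_j)$. Given the tasks, all samples are independent, and the set $D_j$ contains $n_j\ge1$ samples from $p_j$. We write $N=\sum_jn_j$. The error probability of a randomized rule $h$ on the $j$-th task is $R_j(h)=\mathbb E_{p_j}\{1-h(y|x)\}$.

Let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$ satisfy $\|\Phi\|_\infty\le M$. Denote the true mean vectors by $\tau_j=\mathbb E_{p_j}\Phi$ and their changes by $w_j=\tau_j-\tau_{j-1}$. Throughout the paper we assume that, for some constants $d_j\ge0$,

$$
\mathbb E\{w_j\mid\mathcal F_{j-1}\}=0,\qquad \mathbb E\{e^{tw_j^{(i)}}\mid\mathcal F_{j-1}\}\le e^{t^2d_j/2}\quad\text{for all }t,i.\tag{Mar-A}
$$

By Hoeffding's lemma, the first condition implies the second with $d_j=M^2$.

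Álvarez et al. (2025) assume that the increments $p_j-p_{j-1}$ are independent with zero mean, which they call (Evo-A). They also assume that $w_j$ has sub-Gaussian parameters at most $\kappa\sqrt{\mathbf d_j}$, for a vector $\mathbf d_j$ supplied to the learner. Their hypotheses imply (Mar-A) with $d_j=\kappa^2\|\mathbf d_j\|_\infty$.

For individual target tasks we use the homogeneous case:

$$
n_j=n,\quad d_j=d>0,\quad\text{the }w_j\text{ are identically distributed, and }w_j\text{ is independent of }\mathcal F_{j-1}.\tag{Hom-A}
$$

### 2.2 Minimax risk classifiers

For $\mu\in\mathbb R^m$ and $z=(x,y)$, define

$$
\varphi(\mu)=\sup_{x,\ \emptyset\ne\mathcal C\subseteq\mathcal Y}\frac{\sum_{y\in\mathcal C}\Phi(x,y)^\top\mu-1}{|\mathcal C|},\qquad f(\mu;z)=1-\Phi(z)^\top\mu+\varphi(\mu),
$$

and let $L_j(\mu)=1-\tau_j^\top\mu+\varphi(\mu)$. The function $f(\cdot;z)$ is convex and $2M$-Lipschitz in $\|\cdot\|_1$, and $f(0;z)\le1$.

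The rule $h_\mu(y|x)$ is proportional to $(\Phi(x,y)^\top\mu-\varphi(\mu))_+$, and is uniform if all these numbers vanish. By the definition of $\varphi$, they sum to at most one over $y$. Hence

$$
0\le1-h_\mu(y|x)\le f(\mu;z),\qquad R_j(h_\mu)\le L_j(\mu).\tag{1}
$$

Given an estimate $\hat\tau$ and a radius $\lambda$, the MRC minimizes $1-\hat\tau^\top\mu+\varphi(\mu)+\lambda\|\mu\|_1$. The optimal value is the minimax risk $R(\mathcal U)$. The benchmark is the smallest minimax risk $R_j^\infty=\inf_\mu L_j(\mu)$, with minimizer $\mu_j^\infty$. To cover parameters of any norm, we also define

$$
H_B(\tau)=\min_{\|\mu\|_1\le B}\{1-\tau^\top\mu+\varphi(\mu)\},\qquad R_j^B=H_B(\tau_j)\in[0,1].
$$

Let $\mu_j^B$ be the minimizer of least Euclidean norm for $\tau_j$. The function $H_B$ is concave and $B$-Lipschitz in $\|\cdot\|_\infty$ on $\mathbb R^m$. We have $R_j^B=R_j^\infty$ whenever $\|\mu_j^\infty\|_1\le B$.

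We now recall the result to be improved. Let $G_l(x)=x/(1+xd_l/M^2)$ and

$$
\overrightarrow n_j=G_j(n_{j-1}+\overrightarrow n_{j-1}),\qquad\overleftarrow n_j=G_{j+1}(n_{j+1}+\overleftarrow n_{j+1}),\qquad n_j^k=n_j+\overrightarrow n_j+\overleftarrow n_j,
$$

with $\overrightarrow n_1=\overleftarrow n_k=0$. Apply the Kalman smoother to the sample means, with observation variances $M^2/n_l$ and change variances $d_l$. Let $h_j^k$ be the MRC given by its estimate of $\tau_j$ and by $\lambda=\lambda_0\sqrt s$, where $s=M^2/n_j^k$ is its nominal mean squared error. Under (Evo-A) and for $\lambda_0=\sqrt{2\log(2m/\delta)}$, Theorems 3 and 5 of Álvarez et al. (2025) and their proofs give, with probability at least $1-\delta$,

$$
R_j(h_j^k)\le R(\mathcal U_j^k)\le R_j^\infty+2M\|\mu_j^\infty\|_1\sqrt{\frac{2\log(2m/\delta)}{n_j^k}}.\tag{2}
$$

This is their statement with $\sigma_j=M$ and $\kappa=1$. Other choices with $\sigma_j\le M$ and $\kappa\ge1$ multiply the value of the recursion by at most $\kappa^2$, which the factor $\kappa$ in their bound cancels.

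If $n_j=n$ and $d_j=d$, then $y=M\sqrt{n/d}$ satisfies $G_l(n+y)\le y$. By induction,

$$
n_j^k\le n+2M\sqrt{n/d}\qquad\text{for all }j\text{ and }k.\tag{3}
$$

## 3 Learning evolving tasks

This section first quantifies the cost of using the classifier of an earlier task. It then describes a method that competes with any sequence of such classifiers.

### 3.1 Evolving tasks

Between tasks $a$ and $b$, the mean vector moves by about $\sqrt{(b-a)d}$. The next lemma shows that the optimal classifier of task $a$ can deteriorate by much less.

**Lemma 1.** Let $a<b$ and $V=d_{a+1}+\dots+d_b$. Then

$$
\mathbb E\{L_b(\mu_a^B)-R_b^B\}=\mathbb ER_a^B-\mathbb ER_b^B\le\min\{1,\ B\sqrt{2V\log(2m)}\}.\tag{4}
$$

Under (Hom-A), we also have

$$
\mathbb EH_B(\tau_a)-\mathbb EH_B(\tau_b)\le B(b-a)\sqrt{\frac{2d\log(2m)}{b-1}}.\tag{5}
$$

Inequality (5) remains valid when the walk is continued in $\mathbb R^m$ beyond step $k$ by independent copies of $w_2$.

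*Proof.* We have $L_b(\mu_a^B)=R_a^B-(\tau_b-\tau_a)^\top\mu_a^B$, and the last term has mean zero. Each component of $\tau_b-\tau_a$ has variance proxy $V$, so $\mathbb E\|\tau_b-\tau_a\|_\infty\le\sqrt{2V\log(2m)}$. The Lipschitz property and $R_j^B\in[0,1]$ give (4).

Under (Hom-A), exchangeability of the changes gives

$$
\mathbb E\{\tau_a\mid\tau_1,\tau_b\}=\tau_b-\frac{b-a}{b-1}(\tau_b-\tau_1).
$$

By Jensen's inequality and the Lipschitz property, the left side of (5) is at most $B\frac{b-a}{b-1}\mathbb E\|\tau_b-\tau_1\|_\infty$, which gives (5). ∎

The equality in (4) is an instance of the classical fact that a concave function of a martingale decreases in expectation (see DeGroot, 1962). Its role here is that the costs of consecutive windows add up to a single difference, so the square root in (4) is paid only once.

### 3.2 Learning methodology

List the samples as $z_1,\dots,z_N$ in the order of the tasks, and let $j(t)$ be the task of $z_t=(x_t,y_t)$. Set $\Lambda_0=\log(8mN^2)$. Let $\mathcal I$ contain the dyadic intervals $\{(s-1)2^r+1,\dots,s2^r\}\subseteq\{1,\dots,N\}$ of length at least $4\Lambda_0$. For $I\in\mathcal I$, set $\eta_I=\sqrt{\Lambda_0/|I|}\le1/2$.

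**Algorithm 1.** Initialize $Q_{I,i,s}=1/(4mN)$ for $I\in\mathcal I$, $i\le m$, and $s\in\{-1,1\}$. For $t=1,\dots,N$:

1. Set $\mu_t^{(i)}=\frac1{2M}\sum_{I\ni t}\eta_I(Q_{I,i,1}-Q_{I,i,-1})$ for each $i$.
2. Observe $z_t$ and take a subgradient $g_t$ of $f(\cdot;z_t)$ at $\mu_t$.
3. For every $I\ni t$, $i$, and $s$, multiply $Q_{I,i,s}$ by $1-s\eta_Ig_t^{(i)}/(2M)$.

For the $j$-th task, output the mixture $h_j=n_j^{-1}\sum_{t:j(t)=j}h_{\mu_t}$.

Each step needs one subgradient of $\varphi$ and $O(m\log N)$ further operations. The rule $h_j$ uses no samples from later tasks, and the method knows neither $B$ nor the $d_j$.

The algorithm combines known tools: betting (Orabona and Pál, 2016), addition of online learners (Cutkosky, 2019), and dyadic intervals (Daniely et al., 2015). Zhang et al. (2023) give a closely related construction. We prove the version that we need.

**Lemma 2.** Partition $\{1,\dots,N\}$ into arbitrary intervals $I$, and take any $u_I\in\mathbb R^m$. For every sequence of samples,

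$$
\sum_{t=1}^Nf(\mu_t;z_t)\le\sum_I\sum_{t\in I}f(u_I;z_t)+1+28M\sum_I\|u_I\|_1\sqrt{\Lambda_0|I|}.
$$

*Proof.* See Appendix A. ∎

## 4 Effective sample sizes and performance guarantees

This section bounds the error first over the whole sequence and then for individual tasks. It ends with the lower bounds.

### 4.1 Effective sample sizes for the whole sequence

For a segment of tasks $J=\{a,\dots,b\}$, let

$$
N_J=\sum_{l=a}^bn_l,\qquad V_J=\sum_{l=a+1}^bd_l,\qquad\nu_J=\min\Big\{N_J,\ \big(M^2N_J^2/V_J\big)^{1/3}\Big\},
$$

with $\nu_J=N_J$ if $V_J=0$. Define $n^*\le N$ by

$$
\frac1{\sqrt{n^*}}=\min_{\mathcal P}\sum_{J\in\mathcal P}\frac{N_J}{N}\frac1{\sqrt{\nu_J}},\tag{6}
$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,k\}$ into segments. As in online-to-batch conversion (Cesa-Bianchi et al., 2004), the reported guarantee is

$$
\widehat R=\frac1N\sum_{t=1}^N\big(1-h_{\mu_t}(y_t|x_t)\big)+\sqrt{\frac{\log(3/\delta)}{2N}}.
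$$

The main theorem shows that $\widehat R$ can play the role that the minimax risk plays in (2), with ESS $n^*$.

**Theorem 1.** Assume (Mar-A), and fix any $B\ge1/M$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the rules of Algorithm 1 satisfy

$$
\sum_{j=1}^k\frac{n_j}NR_j(h_j)\le\widehat R\le\sum_{j=1}^k\frac{n_j}NR_j^B+62MB\sqrt{\frac{\log(9mN^2/\delta)}{n^*}}.\tag{7}
$$

Moreover, let $\bar L_j=n_j^{-1}\sum_{t:j(t)=j}L_j(\mu_t)$, which is at least $R_j(h_j)$, and let $n^\circ=\min\{N,(MBN)^{2/3}\}$. Then

$$
\mathbb E\sum_{j=1}^k\frac{n_j}N(\bar L_j-R_j^B)\le60MB\sqrt{\frac{\Lambda_0}{\max\{n^*,n^\circ\}}}.\tag{8}
$$

*Proof.* See Appendix B. ∎

The value $n^\circ$ does not depend on the $d_j$. Thus the bound on the average excess error tends to zero for every martingale sequence of tasks, even with one sample per task.

If $\|\mu_j^\infty\|_1\le B$ almost surely for all $j$, every term in (8) is nonnegative. Markov's inequality then gives a guarantee for most individual tasks. The tasks with $R_j(h_j)-R_j^\infty$ above $1/\epsilon$ times the right side of (8) have expected total weight at most $\epsilon$.

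The next result compares $n^*$ with the ESSs in (2) and evaluates it for equal sample sizes.

**Theorem 2.** For all sequences $(n_j)$ and $(d_j)$,

$$
\frac1{\sqrt{n^*}}\le6\sum_{j=1}^k\frac{n_j}N\frac1{\sqrt{n_j^k}}.\tag{9}
$$

If $n_j=n$ and $d_j\le d$ for all $j$, then

$$
n^*\ge\begin{cases}nk&\text{if }nd/M^2\le k^{-2},\\[2pt] (M^2n^2k/d)^{1/3}&\text{if }k^{-2}\le nd/M^2\le k,\\[2pt] n&\text{if }nd/M^2\ge k.\end{cases}\tag{10}
$$

*Proof.* See Appendix C. ∎

By (9), for a common norm bound $B$, inequality (7) is never worse than the average of (2), up to a constant and a logarithmic factor. This holds although (2) also uses later tasks and knows the $d_j$.

By (3) and (10), the improvement can be arbitrarily large. For $M=1$ and $k^{-2}\le nd\le1$, the ESS is multiplied by a factor of order at least $(k^2nd)^{1/6}$. In addition, other tasks remain useful until $nd$ is of order $k$, whereas the gain in (2) is at most a constant factor once $nd\ge1$.

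### 4.2 Effective sample sizes for each task

For identically distributed changes, the improvement holds without averaging over tasks.

**Theorem 3.** Assume (Hom-A) and fix $j\le k$. Let

$$
\omega=\min\Big\{j,\Big(\frac{M^2j}{nd}\Big)^{1/3}\Big\},\qquad n_j^*=n\max\{1,\omega\}.
$$

Run Algorithm 1 on the last $\lceil\omega\rceil$ of the sets $D_1,\dots,D_j$, and let $\bar\mu$ be the average of all its iterates. For every $B\ge1/M$,

$$
\mathbb ER_j(h_{\bar\mu})\le\mathbb EL_j(\bar\mu)\le\mathbb ER_j^B+31MB\sqrt{\frac{\log(8mn^2j^2)}{n_j^*}}.\tag{11}
$$

*Proof.* See Appendix D. ∎

As in (2), the dimension enters only through a logarithm. The same rule can be used for task $j+1$ before any of its samples arrive. Indeed, $\mathbb EL_{j+1}(\bar\mu)=\mathbb EL_j(\bar\mu)$, so by (5) the excess term grows by at most $B\sqrt{2d\log(2m)/j}$.

A larger ESS is possible when the changes move the mean vector in every direction. Define

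$$
\rho=\min_{\|u\|_1=1}\mathbb E|u^\top w_2|,\qquad\chi=d/\rho^2\ge1.
$$

The number $\chi$ is finite exactly when the covariance of $w_2$ is nonsingular. It is unchanged when $w_2$ and $\sqrt d$ are rescaled together.

**Theorem 4.** Assume (Hom-A) and $\rho>0$. Fix $j\le k$ and $\delta\in(0,1)$, and suppose that $\|\mu_j^\infty\|_1\le B$ almost surely. Let $h_j^k$ be the MRC of Section 2.2 with $\lambda_0=2\sqrt{2\log(2m/\delta)}$. For an absolute constant $C$,

$$
\mathbb E\big(R_j(h_j^k)-R_j^\infty\big)_+\le\delta+C\chi MB\,\frac{\log^{3/2}(2m/\delta)}{\sqrt{nj}}.\tag{12}
$$

*Proof.* See Appendix E. ∎

The size of the changes does not appear in (12). For $\delta=1/(2nj)$, the rate is that of single-task learning with $nj$ samples, up to $\chi$ and logarithms. Under (Evo-A), the same rule also keeps the high-probability guarantee (2), with the leading factor $3$ in place of $2$.

As an example, take $\mathcal X=\{-1,1\}^m$, $\mathcal Y=\{-1,1\}$, and $\Phi(x,y)=yx$. Let $\zeta_2,\dots,\zeta_k$ be independent and uniform on $\mathcal X$. Under $p_j$, let $y$ be uniform and independent of $yx$, and let $yx$ have distribution

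$$
\Big(1-\frac{j-1}k\Big)\mathrm{Unif}(\mathcal X)+\frac1k\sum_{l=2}^j\delta_{\zeta_l},
$$

where $\delta_\zeta$ is a point mass. Both (Evo-A) and (Hom-A) hold, with $M=B=1$, $w_l=\zeta_l/k$, and $d=k^{-2}$. This is the largest possible order for i.i.d. changes of bounded means, because the ranges of independent variables add. Khintchine's inequality gives $\chi\le2m$.

For the last task of this example, the ESS in (2) is at most $n+2k\sqrt n$. Up to logarithms, Theorem 3 gives $kn^{2/3}$ and Theorem 4 gives order $kn/m^2$.

### 4.3 Optimality of the effective sample sizes

The following lower bounds apply to every learner, including learners that use all $k$ sample sets and know the law of the sequence of tasks.

**Theorem 5.** Let $M=1$ and $n_j=n$. There is an absolute constant $c>0$ with the following properties.

(a) Let $n,k\ge1$ and $d>0$, and let $m=B^2$ be a power of two. There are a feature mapping and tasks satisfying (Mar-A), with $d_j=d$ and $\|\mu_j^\infty\|_1\le B$, for which all learned rules $h_1,\dots,h_k$ satisfy

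$$
\frac1k\sum_{j=1}^k\mathbb E\{R_j(h_j)-R_j^\infty\}\ge c\min\Big\{1,\frac B{\sqrt{n^\dagger}}\Big\},
$$

where

$$
n^\dagger=\min\Big\{nk,\ \max\big\{n,\ (n^2k/d)^{1/3},\ (Bnk)^{2/3}\big\}\Big\}.
$$

(b) Let $k^{-2}<nd\le1$. There are tasks satisfying (Evo-A), with $m=1$, $d_j=d$, and $\|\mu_j^\infty\|_1\le1$, for which every learned rule satisfies $\mathbb E\{R_k(h)-R_k^\infty\}\ge c(d/n)^{1/4}$.

*Proof.* See Appendix F. ∎

By (10), $\max\{n^*,n^\circ\}\ge n^\dagger$. Hence (8) and part (a) determine the minimax average excess error jointly in $n$, $k$, $d$, and $B$, up to a factor of order $\sqrt{\Lambda_0}$.

Part (b) shows that the order $\sqrt{n/d}$ cannot be improved for a prescribed task under (Evo-A) alone. An improvement therefore has to relax the criterion, as Theorem 1 does, or restrict the changes, as Theorems 3 and 4 do.

## 5 Conclusion

Classification under zero-mean changes can be substantially more accurate than the tracking error of the feature expectations suggests. For martingale changes, we have determined the optimal ESS for the average error up to a logarithmic factor, and attained it without knowing the size of the changes. For i.i.d. changes, the improvement extends in expectation to each task, and it reaches order $nj$ in the nonsingular case.

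Two questions remain open. The construction in Theorem 5(a) uses dependent changes, so it does not settle the optimal average rate under (Evo-A). We also do not know the best dependence on $\chi$ in Theorem 4.

## Appendix A. Proof of Lemma 2

First suppose that all intervals of the partition are dyadic. Set $u'_I=u_I$ if $I\in\mathcal I$ and $M\|u_I\|_1\le\sqrt N$, and set $u'_I=0$ otherwise. In the second case, (1) and the Lipschitz property give

$$
\sum_{t\in I}\big(f(0;z_t)-f(u_I;z_t)\big)\le|I|\min\{1,2M\|u_I\|_1\}\le4M\|u_I\|_1\sqrt{\Lambda_0|I|}.\tag{13}
$$

The last step uses either $|I|<4\Lambda_0$ or $M\|u_I\|_1>\sqrt N$.

The sum of all the $Q_{I,i,s}$ is initially at most one, since $|\mathcal I|\le2N$. At step $t$ it changes by $-g_t^\top\mu_t$. Writing $Q_{I,i,s}>0$ for the final values, we obtain

$$
\sum_tg_t^\top\mu_t\le1-\sum_{I,i,s}Q_{I,i,s}.\tag{14}
$$

Take an interval of the first kind and a component $i$. Let $s$ be the sign of $u_I^{(i)}$, chosen arbitrarily at zero, and let $Z=-s\sum_{t\in I}g_t^{(i)}/(2M)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

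$$
Q_{I,i,s}\ge\frac{e^{\eta_IZ-\Lambda_0}}{4mN}=2Ne^{\eta_IZ-2\Lambda_0}\ge\frac{2M|u_I^{(i)}|}{\eta_I}(\eta_IZ-2\Lambda_0).
$$

Here we used $e^x\ge(x)_+$ and $M|u_I^{(i)}|/\eta_I\le N$. Therefore

$$
-u_I^{(i)}\sum_{t\in I}g_t^{(i)}\le Q_{I,i,s}+4M|u_I^{(i)}|\sqrt{\Lambda_0|I|}.
$$

Sum these inequalities and add (14). By convexity, $f(\mu_t;z_t)-f(u'_I;z_t)\le g_t^\top(\mu_t-u'_I)$. Together with (13), this proves the lemma for dyadic partitions, with the constant $4$.

Any interval $I$ is a disjoint union of dyadic intervals with at most two of each length. The square roots of their lengths sum to at most $2\sqrt{|I|}/(1-2^{-1/2})\le7\sqrt{|I|}$, which gives the constant $28$. ∎

## Appendix B. Proof of Theorem 1

**Comparators.** Fix a partition $\mathcal P$ attaining (6). Split the samples of each segment $J=\{a,\dots,b\}$ into consecutive blocks of length $q=\lceil\nu_J\rceil\le N_J$, allowing the last block to be shorter. For a sample $t$, let $a(t)$ be the task of the first sample in its block, and set $u_t=\mu_{a(t)}^B$.

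The square roots of the block lengths in $J$ sum to at most $(N_J/q+1)\sqrt q\le2N_J/\sqrt{\nu_J}$. Lemma 2 thus gives

$$
\sum_tf(\mu_t;z_t)\le\sum_tf(u_t;z_t)+1+56MBN\sqrt{\Lambda_0/n^*}.\tag{15}
$$

**Telescoping.** Let $\Gamma_J=\sum_{t:j(t)\in J}\big(L_{j(t)}(u_t)-R_{j(t)}^B\big)$. Each summand equals

$$
\sum_{l=a(t)+1}^{j(t)}\big(R_{l-1}^B-R_l^B-w_l^\top u_t\big).
$$

For $a<l\le b$, let $c_l$ count the samples with $a(t)<l\le j(t)$. All of them lie in the block containing the last sample of task $l-1$, and they come after that sample. Hence $c_l\le q-1$, and they share a comparator $u_{(l)}$ that is $\mathcal F_{l-1}$-measurable. It follows that

$$
\Gamma_J=\sum_{l=a+1}^bc_l\big(R_{l-1}^B-R_l^B-w_l^\top u_{(l)}\big).
$$

The quantity

$$
R_{l-1}^B-R_l^B-w_l^\top\mu_{l-1}^B=L_l(\mu_{l-1}^B)-R_l^B
$$

is nonnegative. Adding it $q-1-c_l$ times for each $l$ yields

$$
\Gamma_J\le(q-1)(R_a^B-R_b^B)-\sum_{l=a+1}^bw_l^\top v_l,\qquad v_l=c_lu_{(l)}+(q-1-c_l)\mu_{l-1}^B.\tag{16}
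$$

The vector $v_l$ is $\mathcal F_{l-1}$-measurable, and $\|v_l\|_1\le(q-1)B$. By the definition of $\nu_J$,

$$
(q-1)\sqrt{V_J}\le\nu_J\sqrt{V_J}\le MN_J/\sqrt{\nu_J}.\tag{17}
$$

**High probability.** Let $\Lambda=\log(9mN^2/\delta)\ge\Lambda_0$. The variable $w_l^\top v_l$ is a convex combination, with $\mathcal F_{l-1}$-measurable weights, of the variables $\pm(q-1)Bw_l^{(i)}$. By Jensen's inequality and successive conditioning, the sum in (16) has variance proxy $(q-1)^2B^2V_J$. Also, $R_a^B-R_b^B\le B\|\tau_b-\tau_a\|_\infty$.

Apply $2m+1$ Chernoff bounds per segment, each with failure probability $e^{-\Lambda}$. Their total failure probability is at most $\delta/3$. Outside that event, (16) and (17) give

$$
\sum_J\Gamma_J\le2\sqrt2\,MBN\sqrt{\Lambda/n^*}.\tag{18}
$$

Given the tasks, the $u_t$ are fixed. By Hoeffding's inequality, with probability at least $1-\delta/3$,

$$
\sum_t\big(f(u_t;z_t)-L_{j(t)}(u_t)\big)\le MB\sqrt{2N\Lambda}.\tag{19}
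$$

Since $\mu_t$ is chosen before $z_t$ is observed, the Azuma–Hoeffding inequality gives the first inequality in (7) with probability at least $1-\delta/3$.

For the second inequality, combine (1), (15), (18), and (19), and use

$$
1+\sqrt{N\Lambda/2}+MB\sqrt{2N\Lambda}\le3MBN\sqrt{\Lambda/n^*}.
$$

The resulting constant is $56+2\sqrt2+3<62$.

**Expectation.** The iterates are bounded for fixed $N$, so all terms are integrable. We have $\mathbb Ef(\mu_t;z_t)=\mathbb EL_{j(t)}(\mu_t)$, and likewise for $u_t$. By (4) and (16),

$$
\mathbb E\Gamma_J\le(q-1)\min\{1,B\sqrt{2V_J\log(2m)}\}.
$$

Together with (15) and (17), this proves (8) with $n^*$ in the denominator.

Now repeat the argument with a single segment and $q=\lceil n^\circ\rceil$. Then (15) holds with $n^\circ$ in place of $n^*$, and $\mathbb E\Gamma_J\le n^\circ\le MBN/\sqrt{n^\circ}$. This proves (8) with $n^\circ$. ∎

## Appendix C. Proof of Theorem 2

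Inequality (10) follows by using in (6) the partition with one segment and the partition into single tasks.

To prove (9), construct segments $J_1,J_2,\dots$ from left to right, each as long as possible subject to $N_JV_J\le M^2$. Write $N_r=N_{J_r}$ and $V_r=V_{J_r}$, with $N_r=0$ for indices outside the partition. These segments have $\nu_{J_r}=N_r$, so

$$
N/\sqrt{n^*}\le\sum_r\sqrt{N_r}.
$$

If $l$ is the first task of $J_{r+1}$, maximality gives

$$
M^2/(V_r+d_l)<N_r+N_{r+1}.\tag{20}
$$

Each $G_l$ is increasing and 1-Lipschitz. With the convention $M^2/0=\infty$, it satisfies $G_l\le M^2/d_l$ and $G_l(M^2/v)=M^2/(v+d_l)$. Induction therefore gives, for $a<j<b$,

$$
\overrightarrow n_j\le\sum_{l=a+1}^{j-1}n_l+\frac{M^2}{d_{a+1}+\dots+d_j},\qquad\overleftarrow n_j\le\sum_{l=j+1}^{b-1}n_l+\frac{M^2}{d_{j+1}+\dots+d_b}.
$$

For $j\in J_r$, take $a$ to be the first task of $J_{r-1}$ and $b$ the first task of $J_{r+2}$. If one of these segments does not exist, use instead $\overrightarrow n_j\le\sum_{l<j}n_l$ or $\overleftarrow n_j\le\sum_{l>j}n_l$. By (20),

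$$
n_j^k\le A_r:=2N_{r-1}+2N_r+2N_{r+1}+N_{r+2}.
$$

We have $\sum_r\sqrt{A_r}\le(3\sqrt2+1)\sum_r\sqrt{N_r}$. The Cauchy–Schwarz inequality now gives

$$
\Big(\sum_r\sqrt{N_r}\Big)^2\le\Big(\sum_r\frac{N_r}{\sqrt{A_r}}\Big)\Big(\sum_r\sqrt{A_r}\Big)\le6\Big(\sum_j\frac{n_j}{\sqrt{n_j^k}}\Big)\Big(\sum_r\sqrt{N_r}\Big),
$$

which proves (9). ∎

## Appendix D. Proof of Theorem 3

Let $W=\lceil\omega\rceil$ and $a=j-W+1$. The iterate $\mu_t$ depends only on samples from tasks up to $j(t)$, so $\mathbb E\{\mu_t\mid\mathcal F_k\}$ is $\mathcal F_{j(t)}$-measurable. Thus $\mathbb E\{(\tau_j-\tau_{j(t)})^\top\mu_t\}=0$, and

$$
\mathbb EL_j(\mu_t)=\mathbb EL_{j(t)}(\mu_t)=\mathbb Ef(\mu_t;z_t).
$$

Similarly, $\mathbb Ef(\mu_a^B;z_t)=\mathbb ER_a^B$ for every sample in the window. Apply Lemma 2 with one interval and the comparator $\mu_a^B$. By convexity of $L_j$,

$$
\mathbb EL_j(\bar\mu)\le\mathbb ER_a^B+29MB\sqrt{\frac{\log(8mn^2j^2)}{nW}}.
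$$

Since $nW\ge n_j^*$, this proves the theorem when $W=1$. Otherwise $j\ge2$ and $n_j^*=n\omega$. Using (5) and $\omega^3\le M^2j/(nd)$, we obtain

$$
\mathbb ER_a^B-\mathbb ER_j^B\le2B\omega\sqrt{\frac{d\log(2m)}j}\le2MB\sqrt{\frac{\log(2m)}{n\omega}}.
$$

Adding the two bounds proves (11). ∎

## Appendix E. Proof of Theorem 4

Write $\Lambda_1=\log(2m/\delta)$ and $\mu^*=\mu_j^B$, which minimizes $L_j$ over $\mathbb R^m$ by assumption.

**Estimation error.** The Kalman estimate $\hat\tau$ combines the sample means $\hat\tau_l$ with deterministic weights $\alpha_l$ that sum to one. Consequently, for deterministic coefficients $\beta_l$,

$$
\hat\tau-\tau_j=\sum_l\alpha_l(\hat\tau_l-\tau_l)+\sum_l\beta_lw_l,\qquad s=\frac{M^2}n\sum_l\alpha_l^2+d\sum_l\beta_l^2.
$$

The Kalman weights minimize this expression for $s$ among all weights that sum to one (Álvarez et al., 2025, Theorems 1 and 2). Comparison with the plain average of the $W'$ tasks ending at $j$ gives

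$$
s\le\frac{M^2}{nW'}+(W'-1)d,\qquad1\le W'\le j.\tag{21}
$$

Conditioning first on the tasks shows that each component of $\hat\tau-\tau_j$ has variance proxy $s$. Since $\lambda=\sqrt{8s\Lambda_1}$, the event $\mathcal E=\{\|\hat\tau-\tau_j\|_\infty\le\lambda/2\}$ has probability at least $1-\delta$. Its complement contributes at most $\delta$ to (12), whichever rule is used there.

On $\mathcal E$ the MRC objective is coercive. Let $\hat\mu$ be a minimizer and set $e=L_j(\hat\mu)-R_j^\infty\ge0$. By (1), it suffices to bound $\mathbb E\{e\mathbf 1_{\mathcal E}\}$. Optimality of $\hat\mu$ gives

$$
e\le\tfrac\lambda2\|\hat\mu-\mu^*\|_1+\lambda\big(\|\mu^*\|_1-\|\hat\mu\|_1\big).
$$

The triangle inequality then yields

$$
\|\hat\mu\|_1\le3B,\qquad e\le\tfrac32\lambda B,\qquad e\le\tfrac32\lambda\|\hat\mu-\mu^*\|_1.\tag{22}
$$

If $ndj^2\le M^2$, then (21) with $W'=j$ gives $s\le2M^2/(nj)$, and the second bound in (22) proves the theorem. In the remaining case, the choices $W'=1$ and $W'=\lceil M/\sqrt{nd}\rceil\le j$ give

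$$
s\le M^2/n\qquad\text{and}\qquad s\le2M\sqrt{d/n}.\tag{23}
$$

**A convex upper bound.** Define the $\mathcal F_j$-measurable function

$$
\psi(z)=H_{3B}(\tau_j)-z^\top\mu^*-H_{3B}(\tau_j+z),\qquad z\in\mathbb R^m.
$$

It is convex and nonnegative, and $\psi(0)=0$. On $\mathcal E$, the parameter $\hat\mu$ is feasible in the definition of $H_{3B}$, so $\psi(z)\ge z^\top(\hat\mu-\mu^*)-e$. Taking $z=3\lambda\,\mathrm{sign}(\hat\mu-\mu^*)$ and using (22), we obtain

$$
e\le\sup_{\|z\|_\infty\le3\lambda}\psi(z)\quad\text{on }\mathcal E.\tag{24}
$$

**Comparison with further changes.** Let $S$ be the sum of $W$ copies $w'_l$ of $w_2$, independent of each other and of everything else. Consider the convex set

$$
\mathcal Z=\operatorname{closure}\big\{\mathbb E\{g(S)S\}:\ g\text{ measurable},\ 0\le g\le1\big\},
$$

known as the zonoid of $S$ (see Koshevoy and Mosler, 1998). Its support function is $\mathbb E(u^\top S)_+=\frac12\mathbb E|u^\top S|$. Symmetrization and Khintchine's inequality with constant $1/\sqrt2$ (Szarek, 1976) give

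$$
\mathbb E|u^\top S|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_{l=1}^W(u^\top w'_l)^2\Big)^{1/2}\ge\rho\sqrt{W/8}\,\|u\|_1.
$$

Hence $\mathcal Z$ contains the cube $\{\|z\|_\infty\le\rho\sqrt W/6\}$.

For $\theta\in[0,1]$, Jensen's inequality and the properties of $\psi$ give

$$
\psi\big(\theta\,\mathbb E\{g(S)S\}\big)\le\mathbb E_S\{\theta g(S)\psi(S)\}\le\theta\,\mathbb E_S\psi(S).
$$

By continuity, $\psi\le\theta\,\mathbb E_S\psi(S)$ on $\theta\mathcal Z$.

Choose $x=18\lambda/\rho$, $W=\lceil x^2\rceil$, and $\theta=x/\sqrt W$. Then $\theta\mathcal Z$ contains the cube in (24), and $\theta W\le x+x^2$. Since $\mathbb E\{S^\top\mu^*\}=0$, inequality (5) with $a=j$ and $b=j+W$ gives

$$
\mathbb E\{e\mathbf 1_{\mathcal E}\}\le\theta\,\mathbb E\{H_{3B}(\tau_j)-H_{3B}(\tau_j+S)\}\le3B(x+x^2)\sqrt{2d\Lambda_1/j}.
$$

Finally, the two bounds in (23) give

$$
x\sqrt d\le51M\sqrt{\chi\Lambda_1/n},\qquad x^2\sqrt d\le5184\,M\chi\Lambda_1/\sqrt n.
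$$

Since $\chi\ge1$ and $\Lambda_1\ge\log2$, inequality (12) follows. ∎

## Appendix F. Proof of Theorem 5

Take $\mathcal X=\{1,\dots,m\}$ and $\mathcal Y=\{-1,1\}$. Let $A$ be an $m\times m$ Hadamard matrix, and let $\Phi(x,y)$ be $y$ times its $x$-th column. For $\beta_j\in[-1,1]^m$, set

$$
p_j(x,y)=\frac{1+y\beta_j(x)}{2m},\qquad\text{so that}\qquad\tau_j=A\beta_j/m.
$$

The parameter $\mu=A\,\mathrm{sign}(\beta_j)/(2m)$ has $\|\mu\|_1\le\sqrt m\|\mu\|_2\le B/2$ and $\varphi(\mu)=-1/2$. Its value $L_j(\mu)=1/2-\|\beta_j\|_1/(2m)$ is the Bayes risk. By (1), it minimizes $L_j$, and every rule satisfies

$$
R_j(h)-R_j^\infty=\frac1m\sum_{x:\beta_j(x)\ne0}|\beta_j(x)|\,h(-\mathrm{sign}\,\beta_j(x)\mid x).\tag{25}
$$

**A testing bound.** Suppose that, after conditioning on information about the tasks, they are determined up to one uniform sign. Suppose that this sign multiplies $\beta_l(x)$ for one point $x$ and all $l$ in a set $E$, where

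$$
|\beta_l(x)|\le\tfrac12\ \text{ for }l\in E,\qquad n'\sum_{l\in E}\beta_l(x)^2\le16,\qquad n'=n/m.\tag{26}
$$

Since $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$ for $|\beta|\le1/2$, the two conditional laws of the samples have Kullback–Leibler divergence at most $64$. By the Bretagnolle–Huber inequality (see Tsybakov, 2009, Chapter 2), every test between them has average error at least $c_0=e^{-64}/4$. Therefore, for each $l\in E$, the term of $x$ in (25) has conditional expectation at least $c_0|\beta_l(x)|/m$.

**Part (a): parameters.** Set

$$
\alpha=\min\{\sqrt{md},\,k^{-1/2}\},\qquad\gamma_0=\min\Big\{\frac1{\sqrt{n'}},\ \Big(\frac\alpha{n'\sqrt k}\Big)^{1/3}\Big\}.
$$

Then $B/\sqrt{n^\dagger}=\max\{(n'k)^{-1/2},\gamma_0\}$.

If $\gamma_0<4(n'k)^{-1/2}$, take identical tasks with $\beta_j(x)=\pm\frac12\min\{1,(n'k)^{-1/2}\}$, using independent uniform signs for different $x$. The testing bound proves the claim.

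Otherwise, let $W=\lceil1/(n'\gamma_0^2)\rceil$. The definitions imply

$$
n'\gamma_0^2W\le2,\qquad\gamma_0\sqrt k\le\alpha W,\qquad1\le W\le k/8.\tag{27}
$$

In particular, $\gamma_0\le\alpha\sqrt k/8\le1/8$. Let $\gamma=\gamma_0$ if $\gamma_0<\alpha$, and $\gamma=\alpha\lfloor\gamma_0/\alpha\rfloor$ otherwise. Thus $\gamma_0/2\le\gamma\le\gamma_0$.

Let $u=\min\{\gamma,\alpha\}$, and consider the levels $0,u,u+\alpha,u+2\alpha,\dots,T$, where $T$ is the first level that is at least $\alpha\sqrt k/2$. Then $\gamma$ is a level, and $2\gamma<T\le\alpha\sqrt k\le1$.

**Part (a): the tasks.** Independently for each $x$, start from $\beta_1(x)=0$ and proceed as follows.

- From zero, move to $\pm u$ with a new uniform sign. This sign is kept until the next return to zero.
- From a level strictly between $0$ and $T$, the magnitude moves to one of the two adjacent levels, with the probabilities that give zero mean change.
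- At its first visit to $\gamma$ after leaving zero, the magnitude pauses for $W$ additional tasks.
- The level $T$ is absorbing.

Given the past, the changes for different $x$ are independent, have zero mean, and are bounded by $\alpha$. Each component of $w_j$ thus has conditional variance proxy $\alpha^2/m\le d$, so (Mar-A) holds.

Fix $x$. The process can be generated by concatenating i.i.d. excursions from zero, of possibly infinite length $\ell$, with independent uniform signs. We first bound $\mathbb E\min\{\ell,k\}$.

By optional stopping, an excursion reaches $\gamma$ with probability $u/\gamma$ and reaches $T$ with probability $u/T$. It makes one move from zero. It makes at most two moves from $u$ in expectation, because each ends the excursion with probability at least $1/2$. Every move from a higher level has variance $\alpha^2$, and the terminal magnitude has second moment $uT$. The expected number of those moves is therefore at most $uT/\alpha^2$. Altogether,

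$$
\mathbb E\min\{\ell,k\}\le3+\frac{uT}{\alpha^2}+\frac{ku}T+\frac{uW}\gamma\le3+\frac{3u\sqrt k}\alpha+\frac{uW}\gamma\le\frac{7uW}\gamma.\tag{28}
$$

The last step uses (27), which gives both $\sqrt k/\alpha\le W/\gamma$ and $uW/\gamma\ge1$.

**Part (a): counting errors.** Call an excursion *short* if it visits $\gamma$, never exceeds $2\gamma$ in magnitude, and contains at most $2W$ nonzero tasks. We claim that an excursion is short with probability at least $u/(4\gamma)$.

If $\gamma=u$, it suffices to return to zero immediately after the pause, which has probability at least $1/2$.

Otherwise $\gamma=r\alpha$ for an integer $r\ge2$, and the moves form a simple random walk started at $\alpha$. With probability $1/(2r)$, it reaches $\gamma$ and then returns to zero before reaching $2\gamma$. The expected number of moves needed to leave $(0,2\gamma)$ is $2r-1$, so more than $8r^2$ moves are needed with probability at most $1/(4r)$. By (27), $8r^2\le8W^2/k\le W$. The claim follows.

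Consider the $i$-th excursion, for $i\le1+\lfloor k\gamma/(28uW)\rfloor$. By (28) and Markov's inequality, the preceding excursions have total length at most $k/2$ with probability at least $1/2$. Independently, the $i$-th excursion is short with probability at least $u/(4\gamma)$. If both events occur, it fits within the horizon because $2W+1\le k/2$. The expected number of short excursions within the horizon is thus at least $k/(224W)$.

Condition on all magnitudes and on all signs except that of one such excursion. Condition (26) holds because $2\gamma\le1/4$ and $n'\cdot2W\cdot4\gamma^2\le16$. Its pause therefore contributes at least $c_0W\gamma/m$ to the expected total excess error. Summing over excursions and over $x$, and dividing by $k$, gives the lower bound $c_0\gamma/224\ge c_0\gamma_0/448$. This proves (a).

**Part (b).** Take $m=1$ and $W=\lfloor(nd)^{-1/2}\rfloor$, so that $1\le W<k$. Let $\beta_l=0$ for $l\le k-W$, and let the last $W$ increments be independent and uniform on $\{\pm\sqrt d/2\}$. Then (Evo-A) holds, $|\beta_l|\le1/2$, and $\mathbb E\{n\sum_l\beta_l^2\}\le ndW^2/4\le1/4$.

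By Markov's inequality, (26) fails with probability at most $1/64$. By the Paley–Zygmund inequality, $\beta_k^2\ge Wd/8$ with probability at least $1/12$. Hence, with probability at least $1/16$, condition (26) holds and $|\beta_k|\ge(d/n)^{1/4}/4$. Conditioning on the path up to its global sign and applying the testing bound proves (b). ∎

## References

V. Álvarez, S. Mazuelas, and J. A. Lozano. Minimax classification under concept drift with multidimensional adaptation and performance guarantees. *ICML*, 2022.

V. Álvarez, S. Mazuelas, and J. A. Lozano. Minimax forward and backward learning of evolving tasks with performance guarantees. *NeurIPS*, 2023.

V. Álvarez, S. Mazuelas, and J. A. Lozano. Supervised learning with evolving tasks and performance guarantees. *Journal of Machine Learning Research*, 26, 2025. arXiv:2501.05089.

O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5), 2015.

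T. Brock and T. Nagler. Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598, 2026.

N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50(9), 2004.

A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.

A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

M. H. DeGroot. Uncertainty, information, and sequential experiments. *Annals of Mathematical Statistics*, 33(2), 1962.

C. Huang and K. Wang. A stability principle for learning under nonstationarity. *Operations Research*, 73(6), 2025.

G. Koshevoy and K. Mosler. Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli*, 4(3), 1998.

S. Mazuelas, M. Romero, and P. Grünwald. Minimax risk classifiers with 0-1 loss. *Journal of Machine Learning Research*, 24, 2023.

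A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023. arXiv:2305.02252.

F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.

A. Slivkins and E. Upfal. Adapting to a changing environment: The Brownian restless bandits. *COLT*, 2008.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

Z. J. Towfic, J. Chen, and A. H. Sayed. On distributed online classification in the midst of concept drifts. arXiv:1301.0047, 2013.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Z. Zhang, A. Cutkosky, and I. Ch. Paschalidis. Unconstrained dynamic regret via sparse coding. *NeurIPS*, 2023. arXiv:2301.13349.
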